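# Outlier tolerance of two-sample tests for principal components in high-dimensional elliptical factor models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests based on Tyler's identity compare the principal components of two samples without upper-tail moment conditions. We ask how many observations can be replaced by arbitrary outliers before such comparisons fail. With $n$ observations in dimension $d\gg\sqrt n$, one outlier makes the Tyler-based tests reject a true null hypothesis with probability tending to one, even with oracle pilots. For a principal eigenvalue, or for one of several principal eigendirections, optimal tests retain root-$n$ resolution up to order $\sqrt n$ outliers and no further. For the eigenvalue, we find the exact detection threshold at this critical order. The factor space is much more resistant: it retains root-$n$ resolution up to order $\min(n,\sqrt{nd})$ outliers. We determine its minimax separation rate, with a gap of at most $\log^{1/4}n$ in one intermediate range. When $d\gg n$, rotations of order $(nd)^{-1/4}\ll n^{-1/2}$ remain detectable with a fixed fraction of outliers.

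## 1 Introduction

### 1.1 Background and motivation

A break in a factor model can change the strength of a principal component or its direction. Fan et al. (2024) proposed separate two-sample tests for these features. Xu, Wen and Feng (2026), henceforth XWF, extended them to elliptical distributions through the identity of Tyler (1987), so that the limiting laws do not involve the radial variable.

This protects against days on which all coordinates are inflated by a common factor. It does not protect against a day on which the market factor moves sharply while idiosyncratic returns are ordinary. With pervasive factors, the denominator of the Tyler score essentially measures the idiosyncratic part, and a large factor move passes through almost undamped. The low breakdown point of Tyler's M-estimator is a related symptom (Dümbgen and Tyler, 2005). We therefore ask how many arbitrary outliers each comparison can withstand, and whether the answer depends on the feature being compared.

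Three lines of work are closest to this question. First, Huber (1965), Hampel et al. (1986) and Rieder (1994) developed optimal bounded-influence inference in fixed dimension. Second, Chen, Gao and Ren (2018) and Minasyan and Zhivotovskiy (2023) obtained optimal rates for scatter and covariance estimation under contamination. These give neither exact constants nor testing rates below the estimation error. Third, Narayanan (2022) and Canonne et al. (2023) studied robust testing of a Gaussian mean with known identity covariance, and the latter found its sample complexity up to logarithmic factors. Our factor-space rate has the same form as their rate for adaptive contamination. Here, however, the factors are latent, and the idiosyncratic matrix, location and radial law are unknown.

For factor and spiked models, Ding and Zheng (2024) and Cen, Yan and Cho (2026) study robust estimation, and Wang, Yang and Han (2026) give one-sample eigenspace tests for elliptical data. We know of no earlier optimality theory for the two-sample problems with outliers.

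### 1.2 Our contributions

Let $k$ be the number of outliers in each sample and $m$ the number of factors.

(i) **Failure under one outlier.** A single deterministic point drives the null rejection probability of either XWF test to one (Proposition 1).

(ii) **An exact threshold for eigenvalues.** The separation rate for an eigenvalue, and for an eigendirection when $m\ge2$, is $n^{-1/2}+k/n$ (Theorem 1). For $k\sim\rho\sqrt n$, we find the smallest detectable change in an eigenvalue, including its constant, and construct tests that attain it (Theorem 2). Protection against $o(\sqrt n)$ outliers has no first-order cost. No sparsity condition or precision pilot is needed.

(iii) **A higher tolerance for the factor space.** Up to the logarithmic gap described in Theorem 4, the squared separation rate is
$$
\eta(k)=\frac1{n\sqrt d}+\frac{k}{n^{3/2}\sqrt d}+\frac{k^2}{n^2d}. \tag{1}
$$
Root-$n$ resolution is possible exactly when $k=O(\sqrt{nd})$. For $m=1$ this is the eigendirection problem, in the case that XWF leave uncalibrated.

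### 1.3 Organization and notation

Section 2 gives the model and the effect of one outlier. Section 3 treats eigenvalues and eigendirections, Section 4 treats the factor space, and Section 5 concludes. All proofs are in Appendix A.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The spatial sign is $\mathcal S(x)=x/\|x\|$, with $\mathcal S(0)=0$. The $j$th coordinate vector is $\mathbf e_j$. Positive constants $c,C,n_0$ may change from line to line and never depend on $n,d,k$.

## 2 Model and Testing Problems

### 2.1 Elliptical factor model with outliers

Each of two independent groups has $n$ independent clean observations distributed as
$$
x=\mu+\xi\,\Sigma^{1/2}s,
$$
where $s$ is uniform on the unit sphere of $\mathbb R^d$ and $\xi>0$ is independent of $s$. The groups may differ in $\mu$, $\Sigma$ and the law of $\xi$. We add the group index $r=1,2$ only when needed. Let $\lambda_1\ge\dots\ge\lambda_d$ and $u_1,\dots,u_d$ be the eigenvalues and eigenvectors of $\Sigma$, and put $\Gamma=(u_1,\dots,u_m)$.

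**Assumption 1 (Pervasive factors).** We have $\operatorname{tr}\Sigma=d$. For a fixed $m\ge1$ and a constant $c_0>0$,
$$
\lambda_a-\lambda_{a+1}\ge c_0d\quad(a\le m),\qquad c_0\le\lambda_a\le c_0^{-1}\quad(a>m).
$$

This is the spectral part of the factor model of XWF. We take $c_0$ small enough that the Gaussian populations in our lower bounds belong to the class. That requirement depends only on $m$ and, in Theorem 2, on the limiting spikes.

An *attack* is a possibly randomized rule that inspects the parameters and both clean samples, and then replaces at most $k$ observations in each group. The statistician sees the resulting samples and knows $k$.

### 2.2 Two-sample hypotheses

Fix $j\le m$. We measure changes in strength, direction and factor space by
$$
\Delta_\lambda=\Big|\log\frac{\lambda_j^{(1)}}{\lambda_j^{(2)}}\Big|,\qquad
\Delta_u=\sin\angle(u_j^{(1)},u_j^{(2)}),\qquad
\Delta_F=\big(m-\|\Gamma_1^\top\Gamma_2\|_F^2\big)^{1/2}.
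$$
The hypotheses $\Delta_\lambda=0$ and $\Delta_u=0$ are those of XWF. If $m=1$, then $\Delta_u=\Delta_F$.

For each discrepancy $\Delta$, the *minimax separation* $\Delta^*$ is the infimum of those $\delta$ for which some test of $\Delta=0$ against $\Delta\ge\delta$ has worst-case error probabilities summing to at most $1/2$. The worst case is over Assumption 1, all locations, all radial laws and all attacks.

### 2.3 The effect of a single outlier

With the true $\mu$ and $\Omega=\Sigma^{-1}$ as pilots, the estimator of XWF is obtained from
$$
M=\frac dn\sum_{i=1}^n\frac{(x_i-\mu)(x_i-\mu)^\top}{(x_i-\mu)^\top\Omega(x_i-\mu)},\qquad \widetilde\Sigma=\frac{d\,M}{\operatorname{tr}M},
$$
as
$$
\widehat\Sigma=\widetilde\Sigma+\frac{2\operatorname{tr}M}{d^2}\Big\{\widetilde\Sigma\Omega\widetilde\Sigma-d^{-1}\operatorname{tr}(\widetilde\Sigma^2\Omega)\widetilde\Sigma\Big\}. \tag{2}
$$

**Proposition 1 (One outlier).** *Assume the conditions of Theorems 4 and 5 of XWF, apart from the requirement $m\ge2$ in the latter. Let $n=o(d^2)$ and let the tests be based on (2). If $\Delta_\lambda=0$, replacing one observation by a suitable deterministic point makes the eigenvalue test reject with probability tending to one. If $m\ge2$ and $\Delta_u=0$, the same holds for the eigendirection test.*

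The point used in the proof has a large factor component and an idiosyncratic component of ordinary norm.

## 3 Tests for Principal Eigenvalues and Eigendirections

### 3.1 Spatial-sign pilots and separation rates

For $a\le m$, put
$$
\theta_a=\log\frac{\lambda_a}{\sum_{b>m}\lambda_b},\qquad
\kappa_a(\theta)=\frac{e^{\theta_a}}{1+\sum_{b\le m}e^{\theta_b}}=\frac{\lambda_a}{d}.
$$
Let $y=\mathcal S(x-\mu)$ and $p=\Gamma^\top y$. Writing $s$ as a normalized Gaussian vector gives
$$
Z(p,\theta):=\left(\frac{e^{-\theta_a/2}\,p_a}{\sqrt{1-\|p\|^2}}\right)_{a\le m}=\frac{z}{\sqrt V}. \tag{3}
$$
Here $z\sim N_m(0,I)$, and $V>0$ is independent of $z$ with $\mathbb EV=1$ and $\operatorname{Var}V=O(1/d)$. Dividing by the idiosyncratic norm in this way is due to Ding and Zheng (2024).

Define $\mathcal L(\theta)=\mathbb E\log(1+\sum_{a\le m}e^{\theta_a}z_a^2)$. Given an estimate $\widehat S$ of $S=\mathbb E\,yy^\top$, let $\widehat\Gamma$ and $\widehat\delta\in\mathbb R^m$ contain its $m$ leading eigenvectors and eigenvalues. Let $\widetilde\theta$ minimize $\|\nabla\mathcal L(\theta)-\widehat\delta\|$ over a fixed cube containing all values allowed by Assumption 1. This inverts the eigenvalue map studied by Dürre, Tyler and Vogel (2016).

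The sign of the difference of two clean observations has the same law as $y$. Computing $\widehat S$ from such signs yields the following benchmark, whose form is expected from the estimation literature.

**Theorem 1 (Separation rates).** *Let Assumption 1 hold, $n,d\ge n_0$ and $k\le n/20$. Then*
$$
\Delta_\lambda^*\asymp n^{-1/2}+k/n\quad\text{if }n\le d^2,\qquad
\Delta_u^*\asymp n^{-1/2}+k/n\quad\text{if }m\ge2.
$$

### 3.2 A bounded-influence update

We now take $k/\sqrt n\to\rho\in[0,\infty)$ and seek the exact constant. Pairing observations would lose efficiency, so we estimate the location under a weak form of the radial condition of XWF. This condition is used only in Theorem 2.

**Assumption 2 (Inverse moment).** $\mathbb E\|x-\mu\|^{-2}\le C(\mathbb E\|x-\mu\|^{-1})^2<\infty$.

For a square-integrable function $\psi$ of $z$, let $\operatorname{osc}\psi=\operatorname{ess\,sup}\psi-\operatorname{ess\,inf}\psi$, and let $\dot\psi\in\mathbb R^m$ have entries $\mathbb E\{\psi(z)(z_a^2-1)\}/2$. Fix $\alpha,\beta\in(0,1/2)$ and put $q_\alpha=\Phi^{-1}(1-\alpha)$ and $q=q_\alpha+q_\beta$. For a pair $\psi=(\psi_1,\psi_2)$, define
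$$
B(\psi)=\rho\,(\operatorname{osc}\psi_1+\operatorname{osc}\psi_2),\qquad
\sigma(\psi)=(\mathbb E\psi_1^2+\mathbb E\psi_2^2)^{1/2},
$$
with $0\cdot\infty=0$. These will be the maximal bias and the standard deviation of the test statistic. Given spike vectors $\kappa^{(1)},\kappa^{(2)}$, set
$$
h^*=\inf\Big\{2B(\psi)+q\,\sigma(\psi):\ \mathbb E\psi_r=0,\ \dot\psi_r=\mathbf e_j-\kappa^{(r)},\ r=1,2\Big\}. \tag{4}
$$
This is a bias–variance program of the type used by Hampel et al. (1986) and Rieder (1994).

Let $\Psi$ consist of the mean-zero $C^2$ functions that are even in each coordinate and constant outside a compact set. Choose finite-dimensional subspaces $\Psi_1\subset\Psi_2\subset\cdots$ whose union is dense in $\Psi$ in the supremum norm, such that $\psi\mapsto\dot\psi$ maps $\Psi_1$ onto $\mathbb R^m$. For a fixed $J$, the test has three steps.

1. In each observed sample, compute the spatial median $\widehat\mu$, the signs $\widehat y_i=\mathcal S(x_i-\widehat\mu)$, and $\widehat S=n^{-1}\sum_i\widehat y_i\widehat y_i^\top$. Obtain $\widehat\Gamma$ and $\widetilde\theta$ as above, and put $\widehat z_i=Z(\widehat\Gamma^\top\widehat y_i,\widetilde\theta)$.
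2. Solve (4) over $\Psi_J\times\Psi_J$, with $\rho$ replaced by $k/\sqrt n$ and $\kappa^{(r)}$ by $\kappa(\widetilde\theta^{(r)})$. Denote the solution by $\widehat\psi$, and its bias and standard deviation by $\widehat B$ and $\widehat\sigma$.
3. Put $\widehat\vartheta_r=\log\kappa_j(\widetilde\theta^{(r)})+n^{-1}\sum_i\widehat\psi_r(\widehat z_i^{(r)})$, and reject when
$$
\sqrt n\,(\widehat\vartheta_1-\widehat\vartheta_2)>\widehat B+q_\alpha\widehat\sigma. \tag{5}
$$

If a denominator in $Z$ vanishes, $\widehat\psi_r$ takes its constant value at infinity.

### 3.3 The exact detection threshold

Fix $\kappa^{(1)},\kappa^{(2)}$ with $\kappa_j^{(1)}=\kappa_j^{(2)}$. Call a sequence of populations *admissible* if it satisfies Assumptions 1 and 2 and $\lambda_a^{(r)}/d\to\kappa_a^{(r)}$ for $a\le m$. Write $h_n=\sqrt n\log(\lambda_j^{(1)}/\lambda_j^{(2)})$.

**Theorem 2 (Exact threshold).** *Let $n\to\infty$, $n=o(d^2)$ and $k/\sqrt n\to\rho$.*

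*(a) For every $J$, test (5) has limiting rejection probability at most $\alpha$ along all admissible sequences with $h_n\le0$, under all attacks. If $h>h^*$ and $J$ is large enough, its limiting rejection probability is at least $1-\beta$ along all admissible sequences with $\liminf h_n\ge h$, under all attacks.*

*(b) Let $0<h<h^*$. Suppose a sequence of tests has asymptotic level $\alpha$ along all admissible sequences with $h_n=0$, under all attacks. Then, for some Gaussian admissible sequence with $h_n\to h$ and some attack, the upper limit of its power is less than $1-\beta$.*

When $\rho=0$, the solution of (4) is $\psi_r=\sum_a\{\ind(a=j)-\kappa_a^{(r)}\}(z_a^2-1)$, where $\ind$ denotes the indicator. Its variance is $2\{1-2\kappa_j+\sum_a(\kappa_a^{(r)})^2\}$, the limiting variance in XWF. Their clean-data power can thus be approached arbitrarily closely in the presence of $o(\sqrt n)$ outliers. A two-sided test is obtained by applying (5) in both directions at level $\alpha/2$.

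## 4 Tests for the Factor Space

### 4.1 A trimmed cross-ratio statistic

The factor space is estimated with error at least $n^{-1/2}$, which can be much larger than the changes we wish to detect. We therefore use a statistic from which the squared estimation error cancels.

Split each sample into two halves, and form $N=\lfloor n/4\rfloor$ signs of disjoint differences in each half. This gives four blocks, indexed by the group $r$ and the half $l\in\{1,2\}$. Each block has at most $k$ corrupted signs.

Let $\mathcal I=(I_{rl})$ select a subset of each block, and let $\widehat\Gamma_{rl}$ contain the $m$ leading eigenvectors of $\sum_{i\in I_{rl}}y_iy_i^\top$. Define
$$
K_{rr'}=\widehat\Gamma_{r1}^\top\widehat\Gamma_{r'2},\qquad
D(\mathcal I)=m-\operatorname{tr}\big(K_{11}^{-1}K_{12}K_{22}^{-1}K_{21}\big),
$$
with $D=0$ if an inverse does not exist. The trace is a matrix version of the tetrad ratio of factor analysis. It involves only products between different halves. It is also unchanged when any $\widehat\Gamma_{rl}$ is replaced by another basis of its span, orthonormal or not. At the population subspaces, $D=\Delta_F^2$.

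Following the resilience principle of Steinhardt, Charikar and Valiant (2018), we set
$$
\widehat D=\min_{\mathcal I:\ |I_{rl}|=N-k}\ \ \max_{\mathcal I':\ I'_{rl}\subset I_{rl},\ |I'_{rl}|=N-2k}D(\mathcal I'). \tag{6}
$$
Let $\bar k=k\sqrt{\log(en/k)}$, with $\bar k=0$ when $k=0$, and recall $\eta$ from (1).

**Theorem 3 (Robust estimation of the discrepancy).** *For every $\gamma>0$ there are $C,n_0$ such that the following holds under Assumption 1 for $n,d\ge n_0$ and $k\le n/20$. With probability at least $1-\gamma$, simultaneously for all attacks,*
$$
|\widehat D-\Delta_F^2|\le C\{\eta(\bar k)+\Delta_F\,\eta(\bar k)^{1/2}\}.
$$

No condition is placed on the radial laws or on the relative sizes of $n$ and $d$.

### 4.2 The separation rate

**Theorem 4 (Factor-space separation).** *Under Assumption 1, for $n,d\ge n_0$ and $k\le n/20$,*
$$
c\,\eta(k)\le(\Delta_F^*)^2\le C\min\Big\{\eta(\bar k),\ \frac1n+\frac{k^2}{n^2d}\Big\}.
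$$

The two bounds agree up to constants if $k\le\sqrt{n/\log n}$, if $k\ge\sqrt{nd}$, or if $k\asymp n$. Elsewhere their ratio is $O(\sqrt{\log(en/k)})$. In particular,
$$
\Delta_F^*=O(n^{-1/2})\iff k=O(\sqrt{nd}),
$$
and
$$
\Delta_F^*\asymp(nd)^{-1/4}+d^{-1/2}\quad\text{when }k\asymp n.
$$

**Remark 1 (Why the thresholds differ).** A rotation by a small angle $t$ inside the factor space moves the law of one observation by order $t$ in total variation. A rotation out of that space moves it by order $\min(1,t\sqrt d)$, because it mixes a factor of variance about $d$ with noise of bounded variance. When $d\ge n$ and five percent of the data are corrupted, eigenvalues can be compared only to constant accuracy, while factor spaces can still be compared to root-$n$ accuracy or better.

## 5 Concluding Remarks

Invariance to the radial law does not provide resistance to outliers. The attainable resistance is of order $\sqrt n$ observations for principal eigenvalues and for directions within the factor space, and of order $\min(n,\sqrt{nd})$ for the factor space itself.

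Several questions remain. Theorem 4 leaves a logarithmic gap in an intermediate range, and we obtain an exact constant only for one-sided eigenvalue comparisons. Direct evaluation of (6) takes exponential time, and the tests in Theorems 1 and 4 use thresholds that depend on $c_0$. Finally, we have assumed equal sample sizes and a common known rank, and have not studied finite-sample performance.

## A Proofs

### A.1 Supporting lemmas

We use the following consequence of the $\tan2\theta$ theorem of Davis and Kahan (1970).

**(DK)** Let a symmetric matrix have diagonal blocks $A_{11}\succeq aI$ on $\operatorname{span}\Gamma$ and $A_{22}\preceq bI$ on its complement, with $a>b$. Then its leading $m$-dimensional eigenspace is spanned by $\Gamma+G$, where $\Gamma^\top G=0$ and $\|G\|\le\|A_{21}\|/(a-b)$.

The four lemmas below are proved in Section A.4.

**Lemma A.1 (Pilots).** *For $d\ge n_0$ and a suitable choice of column signs,*
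$$
\|\widehat\Gamma-\Gamma\|_F\le C\|\widehat S-S\|_F,\qquad
\|\widetilde\theta-\theta\|\le C(\|\widehat S-S\|_F+d^{-1}).
$$

**Lemma A.2 (Expansion under attack).** *Under the conditions of Theorem 2, $\widetilde\theta-\theta=O_P(n^{-1/2})$. For each fixed $\psi\in\Psi$,*
$$
\frac1n\sum_i\psi(\widehat z_i)=\frac1n\sum_i\psi\Big(\frac{z_i}{\sqrt{V_i}}\Big)-\dot\psi^\top(\widetilde\theta-\theta)+b_n+o_P(n^{-1/2}),
$$
*where $|b_n|\le k\operatorname{osc}\psi/n$ and $(z_i,V_i)$ correspond to the clean observations in (3). The first term on the right, multiplied by $\sqrt n$, converges in law to $N(0,\mathbb E\psi^2)$.*

**Lemma A.3 (Imitating an alternative).** *Let $Q$ be any law for $n$ observations. Some attack on a sample from $P^{\otimes n}$ produces a law whose total variation distance from $Q$ is at most*
$$
\big\{\mathrm{KL}(Q\|P^{\otimes n})/(1+k^2/n)\big\}^{1/2}.
$$

For the last lemma, write the clean signs of one block as $y_i=\Gamma p_i+e_i$ with $p_i=\Gamma^\top y_i$. Let $P$ and $E$ have rows $p_i^\top$ and $e_i^\top$. A subscript $I$ selects rows, and primes refer to an independent block from either group. Put
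$$
\varepsilon_0=n^{-1/2}+d^{-1/2},\qquad
\varepsilon_1=\frac{n^{-1/2}+\bar k/n}{\sqrt d},\qquad
\varepsilon_2=n^{-1/2}+\frac{\bar k}{n\sqrt d}.
$$
Since $\bar k\le n$,
$$
\varepsilon_2/\sqrt d\le\varepsilon_1\le\varepsilon_2\le\varepsilon_0,\qquad \varepsilon_1\varepsilon_2\asymp\eta(\bar k). \tag{7}
$$

**Lemma A.4 (Stability under deletion).** *Fix $\gamma>0$ and a deterministic $d\times m$ matrix $W$. For $n,d\ge n_0$ and $k\le n/20$, with probability at least $1-\gamma$, the following hold for all $I,I'$ of size $N-2k$:*

1. $P_I^\top P_I\succeq cN I_m$;
2. $\|E\|\le C\sqrt N\varepsilon_0$, $\ \|EE'^\top\|\le CN\varepsilon_0/\sqrt d$, $\ \|EW\|\le C\sqrt{N/d}\,\|W\|$;
3. $\|E_I^\top P_I\|\le CN\varepsilon_2$, $\ \|W^\top E_I^\top P_I\|\le CN\varepsilon_1\|W\|$;
4. $\|P_I^\top E_IE_{I'}'^{\top}P'_{I'}\|\le CN^2\varepsilon_1\varepsilon_2$.

### A.2 Proofs for Sections 2 and 3

**Proof of Proposition 1.** Fix $t>0$ and a unit vector $w\in\operatorname{span}\Gamma$. For large $n$, the number $\upsilon=t\sqrt n/d$ is below one. Replace one observation of the first group by
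$$
\mu+\Sigma^{1/2}\big(\sqrt\upsilon\,w+\sqrt{1-\upsilon}\,u_d\big).
$$
Its contribution to $M$ is $tn^{-1/2}\Sigma^{1/2}ww^\top\Sigma^{1/2}+O(dn^{-3/4})$, and the deleted term is $O_P(d/n)$. Both error bounds hold in Frobenius norm and in trace. On clean data, $M-\Sigma=O_P(d/\sqrt n)$ in the same senses. Hence $\widetilde\Sigma$ changes by
$$
tn^{-1/2}\big\{\Sigma^{1/2}ww^\top\Sigma^{1/2}-d^{-1}(w^\top\Sigma w)\Sigma\big\}+o_P(d/\sqrt n). \tag{8}
$$

Put $R=\widetilde\Sigma-\Sigma$, which has trace zero and Frobenius norm $O_P(d/\sqrt n)$. The braces in (2) equal $R+R\Omega R-d^{-1}\operatorname{tr}(R\Omega R)\widetilde\Sigma$. The correction in (2) is therefore $O_P(n^{-1/2}+d/n)=o_P(d/\sqrt n)$, and $\widehat\Sigma$ also changes by (8).

The eigengaps are of order $d$, so first-order perturbation applies. For $w=u_j$, the quantity $\sqrt n\log\widehat\lambda_j$ shifts by $t(1-\lambda_j/d)+o_P(1)$. For $w=(u_j+u_a)/\sqrt2$ with $a\le m$ and $a\ne j$, the quantity $\sqrt n\,u_a^\top\widehat u_j$ shifts by
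$$
\frac{t\sqrt{\lambda_j\lambda_a}}{2(\lambda_j-\lambda_a)}+o_P(1).
$$
Both shifts have magnitude at least $ct+o_P(1)$. The clean statistics are tight under the null. The estimated variances, centering terms and reference weights change by $o_P(1)$. Letting $n\to\infty$ and then $t\to\infty$ sends the rejection probabilities to one. A sufficiently slowly diverging $t=t_n$ proves the claim. ∎

**Proof of Theorem 1.** For two clean observations, $\Sigma^{-1/2}(x-x')$ is spherically symmetric and almost surely nonzero. Thus $\mathcal S(x-x')$ has the law of $y$. Let $\widehat S$ average the outer products of $\lfloor n/2\rfloor$ signs of disjoint differences. Each summand has Frobenius norm at most one, so
$$
\mathbb E\sup_{\text{attacks}}\|\widehat S-S\|_F\le C(n^{-1/2}+k/n).
$$
By Lemma A.1 and Markov's inequality, thresholding the plug-in estimates of $\Delta_\lambda$ and $\Delta_u$ gives the upper bounds.

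For the lower bounds, let both groups be $N(0,A_0)$ under the null, where
$$
A_0=\operatorname{Diag}(md,(m-1)d,\dots,d,1,\dots,1). \tag{9}
$$
Under the alternative, modify the second group by multiplying the $j$th variance by $1+t$, or by rotating $\mathbf e_j$ through the angle $t$ toward another factor coordinate. For small $t$, the corresponding discrepancy is at least $ct$, and the Kullback–Leibler divergence of the sample is at most $Cnt^2$. Take $t=c(n^{-1/2}+k/n)$ with $c$ small. By Lemma A.3, every test has error sum greater than $1/2$. ∎

**Proof of Theorem 2(a).** Write $c_r=\mathbf e_j-\kappa^{(r)}\ne0$ and $H=2B+q\sigma$. On $\Psi_J\times\Psi_J$, the feasible set of (4) is a nonempty affine space that avoids the origin and moves continuously with the spikes. The norm $\sigma$ is strictly convex on this set, and $H$ is continuous and coercive. The minimizer $\psi^J$ is therefore unique and continuous in $(\rho,\kappa^{(1)},\kappa^{(2)})$. Consequently, $\widehat\psi\to\psi^J$ in probability.

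Applying Lemma A.2 to a basis of $\Psi_J$ shows that replacing $\widehat\psi$ by $\psi^J$ changes $\widehat\vartheta_r$ by $o_P(n^{-1/2})$. The gradient of $\log\kappa_j(\theta)$ is $\mathbf e_j-\kappa(\theta)$, which tends to $c_r=\dot\psi_r^J$. The pilot error thus cancels, and
$$
\sqrt n(\widehat\vartheta_1-\widehat\vartheta_2)=h_n+\sigma(\psi^J)\,\zeta_n+b_n'+o_P(1),
$$
where $\zeta_n$ converges in law to $N(0,1)$ and $|b_n'|\le B(\psi^J)+o(1)$. This proves the level statement. It also shows that the limiting power is at least
$$
\Phi\Big(\frac{h-2B(\psi^J)}{\sigma(\psi^J)}-q_\alpha\Big),
$$
which is at least $1-\beta$ whenever $h\ge H(\psi^J)$.

It remains to show $H(\psi^J)\to h^*$. Start with a nearly optimal feasible pair. Averaging over coordinate sign changes preserves the constraints and does not increase $H$. Truncate the functions if they are unbounded. Outside a large cube, replace each by a constant in its range. Then smooth with a compactly supported kernel that is even in each coordinate, and recenter. This gives functions in $\Psi$ that are arbitrarily close in $L^2$ to the original ones and have no larger oscillation. Finally, approximate them uniformly in $\Psi_J$, and restore the constraints by adding small elements of $\Psi_1$. ∎

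**Proof of Theorem 2(b).** We use a separation argument in the spirit of Donoho (1994). Work in the Hilbert space of pairs of mean-zero square-integrable functions, with norm $\sigma$. Let $\mathcal G$ contain the pairs $g$ that are bounded, compactly supported and satisfy $\mathbb E|g_r|\le4\rho$. Put $Q_t=\sum_at_a(z_a^2-1)/2$ and
$$
\mathcal K=\{f+g:\sigma(f)<q,\ g\in\mathcal G\},\qquad
\mathcal A=\{(Q_{t_1},Q_{t_2}):c_1^\top t_1+c_2^\top t_2=h\}.
$$
The set $\mathcal K$ is open and convex, with support function $H=2B+q\sigma$.

Suppose $\mathcal K$ and $\mathcal A$ were disjoint. Then some nonzero $\psi$ would satisfy
$$
0<H(\psi)\le\inf\{\dot\psi_1^\top t_1+\dot\psi_2^\top t_2:\ c_1^\top t_1+c_2^\top t_2=h\}.
$$
This forces $\dot\psi_r=\upsilon c_r$ for a common $\upsilon>0$. Hence $h^*\le H(\psi/\upsilon)\le h$, a contradiction. There are therefore $t_1,t_2$ satisfying the constraint and $g\in\mathcal G$ such that
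$$
\omega:=\sigma(Q_{t_1}-g_1,\ Q_{t_2}-g_2)<q.
$$
If $\rho>0$, shrink $g$ slightly so that $\mathbb E|g_r|<4\rho$. If $\rho=0$, then $g=0$.

Let group $r$ be centered Gaussian with independent coordinates. Give the first $m$ coordinates variances $e^{\theta_a^{(r)}}$, where $\kappa(\theta^{(r)})=\kappa^{(r)}$, and give the others variance $1/(d-m)$. Then $h_n=0$. For the alternative, replace $\theta^{(r)}$ by $\theta^{(r)}+\iota_rt_r/\sqrt n$, where $\iota_1=1$ and $\iota_2=-1$. Then $h_n\to h$, and only the first $m$ coordinates are informative.

Standardize these coordinates under the null. Denote their null and alternative densities by $\varphi$ and $\varphi_{r,n}$. For large $n$,
$$
\varphi+\frac{\iota_r\,g_r\varphi}{2\sqrt n}\qquad\text{and}\qquad\varphi_{r,n}-\frac{\iota_r\,g_r\varphi}{2\sqrt n}
$$
are probability densities. Each is at total variation distance $\mathbb E|g_r|/(4\sqrt n)$ from its clean counterpart. Under maximal coupling, the number of changed observations is binomial and exceeds $k$ with probability tending to zero. Attacks can therefore produce both product laws up to $o(1)$ in total variation.

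These densities are paths through $\varphi$ that are differentiable in quadratic mean, with scores $\iota_rg_r/2$ and $\iota_r(Q_{t_r}-g_r/2)$. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14), their two-sample log-likelihood ratio converges under the attacked null to $N(-\omega^2/2,\omega^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\omega-q_\alpha)<1-\beta$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 3.** We first show that, on the events of Lemma A.4,
$$
|D(\mathcal I')-\Delta_F^2|\le C(\varepsilon_1\varepsilon_2+\Delta_F\varepsilon_1) \tag{10}
$$
for every selection of $N-2k$ clean signs from each block. We drop the subset subscripts.

*Representing the eigenspace.* The matrix of signs is $Y=P\Gamma^\top+E$. The diagonal blocks of $Y^\top Y$ are $P^\top P\succeq cNI$ and $E^\top E\preceq CN\varepsilon_0^2I$, and its off-diagonal block has norm at most $CN\varepsilon_2$. By (DK), the leading eigenspace is spanned by $\Gamma+G$, with $\Gamma^\top G=0$ and $\|G\|\le C\varepsilon_2$.

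Invariance of this space means $Y^\top Y(\Gamma+G)=(\Gamma+G)A$ for some $A$. Projecting on $\operatorname{span}\Gamma$ and on its complement gives
$$
A=P^\top P+P^\top EG,\qquad G=E^\top(P+EG)A^{-1}.
$$
In particular, $\|A^{-1}\|\le C/N$. Write $G=G_0+G_1$, where $G_0=E^\top PA^{-1}$ and $G_1=E^\top EGA^{-1}$. Then
$$
\|G_0\|\le C\varepsilon_2,\qquad\|EG\|\le C\sqrt N\varepsilon_0\varepsilon_2,\qquad\|G_1\|\le C\varepsilon_0^2\varepsilon_2.
$$

*Products between halves.* For two different blocks, Lemma A.4(4) gives $\|G_0^\top G_0'\|\le C\varepsilon_1\varepsilon_2$. The remainder $G_1^\top G'+G_0^\top G_1'$ can be bounded in two ways. The preceding display bounds it by $C\varepsilon_0^2\varepsilon_2^2$. Alternatively,
$$
G_1^\top G'=A^{-\top}(EG)^\top(EE'^\top)(P'+E'G')A'^{-1},
$$
and $G_0^\top G_1'$ has a similar factorization. Since $\|P\|,\|P'\|\le\sqrt N$, Lemma A.4(2) bounds both terms by $C\varepsilon_0^2\varepsilon_2/\sqrt d$.

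If $d\le n$, then $\varepsilon_0^2\varepsilon_2\le4\varepsilon_2/d\le4\varepsilon_1$. If $d\ge n$, then $\varepsilon_0^2/\sqrt d\le4/(n\sqrt d)\le4\varepsilon_1$. In either case,
$$
\|G^\top G'\|\le C\varepsilon_1\varepsilon_2. \tag{11}
$$

*Products with the other factor space.* For a block in group $r$, let $r'$ be the other group and put $W=(I-\Gamma_r\Gamma_r^\top)\Gamma_{r'}$. Then $\|W\|\le\Delta_F$ and
$$
\Gamma_{r'}^\top G=W^\top E^\top PA^{-1}+(EW)^\top EGA^{-1}.
$$
Lemma A.4 and (7) give
$$
\|\Gamma_{r'}^\top G\|\le C\Delta_F(\varepsilon_1+\varepsilon_0\varepsilon_2/\sqrt d)\le C\Delta_F\varepsilon_1. \tag{12}
$$

*Evaluating the cross-ratio.* By invariance of $D$, we may use the bases $\Gamma_r+G_{rl}$. Equations (11) and (12) yield
$$
K_{rr}=I+O(\varepsilon_1\varepsilon_2),\qquad
K_{rr'}=\Gamma_r^\top\Gamma_{r'}+O(\varepsilon_1\varepsilon_2+\Delta_F\varepsilon_1)\quad(r\ne r').
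$$
This proves (10).

Now allow an attack. Taking $\mathcal I$ in (6) to contain only clean signs bounds $\widehat D$ from above by the largest clean value of $D$. Conversely, every $\mathcal I$ contains a clean $\mathcal I'$, so $\widehat D$ is at least the smallest clean value. Thus $\widehat D$ satisfies (10), and (7) completes the proof. ∎

**Proof of Theorem 4.** *Lower bound.* Use the null (9) and put $d'=d-m$. Draw $v$ with independent $N(0,t^2/d')$ entries in the last $d'$ coordinates and zeros elsewhere. Under the alternative, transform every observation of the second group by $x\mapsto x+x_1v$, where $x_1$ is its first coordinate.

With probability at least $0.9$, we have $t/2\le\|v\|\le2t$. For small $t$, the transformation changes each eigenvalue by a factor $1+O(t)$, so Assumption 1 continues to hold. The leading eigenvector turns toward $v$ by an angle $\phi$ satisfying
$$
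\tan2\phi=\frac{2md\,\|v\|}{md(1-\|v\|^2)-1}\ge2\|v\|.
$$
The other factor directions are unchanged. Hence $\Delta_F\ge t/4$ on this event.

Let $f\in\mathbb R^n$ collect the first coordinates of the second sample, and let $Q$ be the law of that sample averaged over $v$. Given $f$, the last $d'$ data columns are independent $N(0,I_n+t^2ff^\top/d')$. With $X=t^2\|f\|^2/d'$,
$$
\mathrm{KL}(Q\|P^{\otimes n})=\frac{d'}2\,\mathbb E\{X-\log(1+X)\}\le C\min\{t^4n^2d,\ t^2nd\}.
$$
Put $\omega=1+k^2/n$, so that $\eta(k)\asymp\sqrt\omega/(n\sqrt d)+\omega/(nd)$. For $t^2=c\,\eta(k)$ with $c$ small, the divergence is at most $\omega/100$. By Lemma A.3, every test has error sum at least $0.8$.

*First upper bound.* By Theorem 3, the test that rejects when $\widehat D>C\eta(\bar k)$ separates the null from $\Delta_F^2\ge C'\eta(\bar k)$.

*Second upper bound.* Fix a small constant $c_1$. If $d>c_1n$ or $k>c_1n$, then $\eta(\bar k)\le C\{n^{-1}+k^2/(n^2d)\}$, and the first bound suffices.

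Otherwise we use a minimum-distance estimator, in the spirit of Chen, Gao and Ren (2018). For clean signs, Sheppard's formula gives
$$
\mathbb E\{\operatorname{sgn}(a^\top y)\operatorname{sgn}(b^\top y)\}=\frac2\pi\arcsin\operatorname{corr}_\Sigma(a,b),
$$
where $\operatorname{corr}_\Sigma(a,b)=a^\top\Sigma b/(a^\top\Sigma a\,b^\top\Sigma b)^{1/2}$. The underlying class of sets has VC dimension $O(d)$. Therefore, with probability at least $7/8$, the empirical averages over the attacked paired signs are uniformly within $C(\sqrt{d/n}+k/n)$ of these expectations (Vershynin, 2018, Section 8.3).

Let $\check\Sigma\succ0$ minimize the uniform discrepancy to within $1/n$. Then
$$
\sup_{a,b}|\operatorname{corr}_{\check\Sigma}(a,b)-\operatorname{corr}_\Sigma(a,b)|\le\epsilon:=C(\sqrt{d/n}+k/n),
$$
and $\epsilon\le1/2$ when $c_1$ is small.

Take $a$ and $b$ to be the sum and difference of $\Sigma$-orthonormal eigenvectors of $\Sigma^{-1}\check\Sigma$ for its extreme eigenvalues $\omega_1\ge\omega_d$. Their correlations under $\Sigma$ and $\check\Sigma$ are $0$ and $(\omega_1-\omega_d)/(\omega_1+\omega_d)$. A scalar multiple of $\check\Sigma$ thus equals $\Sigma^{1/2}(I+R)\Sigma^{1/2}$ with $\|R\|\le\epsilon$.

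Its diagonal blocks are bounded below by $c_0d/2$ and above by $2/c_0$, respectively, and its off-diagonal block has norm at most $C\epsilon\sqrt d$. By (DK), its leading eigenspace estimates $\operatorname{span}\Gamma$ with error at most
$$
C\epsilon/\sqrt d=C\{n^{-1/2}+k/(n\sqrt d)\}.
$$
Thresholding the distance between the two estimated spaces gives the required test. ∎

### A.4 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** If $f$ is bounded and twice continuously differentiable near one, then $|f(v)-f(1)-f'(1)(v-1)|\le C(v-1)^2$ for all $v>0$. Hence
$$
\mathbb Ef(V)=f(1)+O(1/d). \tag{13}
$$
By reflection symmetry, $S$ has eigenvectors $u_a$. Since $s^\top\Sigma s\ge c_0$, its eigenvalues for $a>m$ are $O(1/d)$. For $a\le m$, (13) shows that they equal
$$
\mathbb E\frac{e^{\theta_a}z_a^2}{V+\sum_be^{\theta_b}z_b^2}=\partial_a\mathcal L(\theta)+O(1/d).
$$
Moreover,
$$
\partial_a\mathcal L(\theta)=\int_0^\infty\frac{e^{\theta_a}}{1+2te^{\theta_a}}\,e^{-t}\prod_{b\le m}(1+2te^{\theta_b})^{-1/2}\,dt.
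$$
Under Assumption 1, these $m$ numbers are separated from each other and from zero by a constant. The Davis–Kahan theorem gives the bound for $\widehat\Gamma$.

The Hessian of $\mathcal L$ is the expectation of $\operatorname{Diag}(\pi)-\pi\pi^\top$, where $\pi_a=e^{\theta_a}z_a^2/(1+\sum_be^{\theta_b}z_b^2)$. The $\pi_a$ are almost surely positive and sum to less than one, so $\mathcal L$ is strongly convex on the cube. Weyl's inequality now gives the bound for $\widetilde\theta$. ∎

**Proof of Lemma A.2.** In this proof, $x_i$ denotes the clean observations. Put $R_i=\|x_i-\mu\|$, $\zeta=\mathbb ER_i^{-1}$ and
$$
L_n(v)=\frac\zeta n\sum_i\{\|x_i-\mu-v/\zeta\|-R_i\}.
$$
The proof of Proposition 1 of XWF establishes that, with probability tending to one and uniformly in $v$,
$$
L_n(v)\ge c\|v\|^2-O_P(n^{-1/2})\|v\|-O_P(1)\|v\|^3.
$$
That argument uses only $\operatorname{tr}\Sigma=d$, $\lambda_d\ge c_0$ and Assumption 2. An attack changes $L_n(v)$ by at most $2k\|v\|/n$ and leaves it convex. Thus $\delta=\widehat\mu-\mu$ satisfies $\zeta\|\delta\|=O_P(n^{-1/2})$.

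Let $\epsilon_i=\|\delta\|/R_i$, so that $n^{-1}\sum_i\epsilon_i^2=O_P(1/n)$. We have $\|\mathcal S(x_i-\widehat\mu)-y_i\|\le2\epsilon_i$ and
$$
\mathcal S(x_i-\widehat\mu)=y_i-R_i^{-1}(I-y_iy_i^\top)\delta+O(\epsilon_i^2).
$$
This follows from Taylor's theorem when $\epsilon_i\le1/2$, and from the triangle inequality otherwise. It follows that $\|\widehat S-S\|_F=O_P(n^{-1/2})$. By Lemma A.1 and $n=o(d^2)$, both $\widehat\Gamma-\Gamma$ and $\widetilde\theta-\theta$ are $O_P(n^{-1/2})$.

Put $\phi(p,\theta)=\psi(Z(p,\theta))$. Since $\psi$ is constant outside a compact set, $\phi$ has bounded derivatives of orders one and two for $\|p\|\le1$ and $\theta$ in the cube. Keeping the pilots fixed, restore the clean observations in the average. This changes it by at most $k\operatorname{osc}\psi/n$, which accounts for $b_n$.

Expand the restored average about $(p_i,\theta)$. The second-order terms are $O_P(1/n)$. The three linear terms are
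$$
\Big\langle\frac1n\sum_iy_i\nabla_p\phi_i^\top,\ \widehat\Gamma-\Gamma\Big\rangle,\qquad
-\delta^\top\frac1n\sum_i\frac{(I-y_iy_i^\top)\Gamma\nabla_p\phi_i}{R_i},\qquad
\frac1n\sum_i\nabla_\theta\phi_i^\top(\widetilde\theta-\theta).
$$

In the first term, the average is within $O_P(n^{-1/2})$ of its mean in Frobenius norm. By evenness in each coordinate, that mean is $\Gamma$ times a bounded diagonal matrix. Since $u_a^\top(\widehat u_a-u_a)=-\|\widehat u_a-u_a\|^2/2$, the term is $O_P(1/n)$.

In the second term, the summands are odd in $x_i-\mu$ and have mean squared norm $O(\zeta^2)$. This term is also $O_P(1/n)$. Neither bound requires the pilots to be independent of the data.

In the third term, the average converges to the vector with entries $-\mathbb E\{z_a\partial_a\psi(z)\}/2$. Gaussian integration by parts identifies this vector as $-\dot\psi$.

Finally, (13) gives $\mathbb E\psi(z/\sqrt V)=O(1/d)=o(n^{-1/2})$, and the variance tends to $\mathbb E\psi^2$. The central limit theorem for bounded triangular arrays completes the proof. ∎

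**Proof of Lemma A.3.** Write $\mathrm{KL}$ for the divergence. Marton's (1986) inequality, in the form of Boucheron, Lugosi and Massart (2013, Theorem 8.2), provides a coupling of $X\sim P^{\otimes n}$ and $Y\sim Q$ such that
$$
\sum_i\mathbb P(X_i\ne Y_i)^2\le\mathrm{KL}/2.
$$
The expected number of disagreements is therefore at most $\sqrt{n\,\mathrm{KL}/2}$. Let the attack draw $Y$ given $X$ and report it whenever there are at most $k$ disagreements. For $k\ge1$, the resulting distance from $Q$ is at most $\sqrt{n\,\mathrm{KL}/2}/k$. Making no change gives distance at most $\sqrt{\mathrm{KL}/2}$, by Pinsker's inequality. The better of these two attacks satisfies the stated bound. ∎

**Proof of Lemma A.4.** *Part 1.* Write $y=\mathcal S(\Sigma^{1/2}g)$ with $g$ standard Gaussian. For a unit vector $b$, the variable $b^\top\Gamma^\top\Sigma^{1/2}g$ is Gaussian with variance at least $c_0d$, while $\mathbb E\,g^\top\Sigma g=d$. Hence $\mathbb P(|b^\top p|\le t)\le1/8$ for a constant $t>0$. By the uniform law of large numbers for slabs in $\mathbb R^m$, with probability at least $1-\gamma/4$ every such slab contains at most $N/4$ points. Since $|I|\ge N/2$, we obtain $b^\top P_I^\top P_Ib\ge t^2N/4$.

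*Part 2.* We have
$$
e=\frac{(I-\Gamma\Gamma^\top)\Sigma^{1/2}s}{(s^\top\Sigma s)^{1/2}},\qquad s^\top\Sigma s\ge c_0.
$$
Thus $e$ is centered and sub-Gaussian with constant $C/\sqrt d$. By the usual net argument, an $N\times N'$ matrix with independent centered rows of sub-Gaussian constant $K$ has norm at most $CK(\sqrt N+\sqrt{N'})$ with the required probability (Vershynin, 2018, Chapter 4). Apply this to $E$, to $EW$, and, conditionally on $E'$, to $EE'^\top$.

*Part 3.* Fix a column $a\le m$. Put $U_i=p_{ia}e_i$ and $U_I=\sum_{i\in I}U_i$, and let $U$ be the sum over the entire block. The pair $(p,e)$ has the same law as $(p,-e)$, and $|p_{ia}|\le1$. The $U_i$ are therefore centered and sub-Gaussian with constant $C/\sqrt d$.

There are at most $\exp\{2k\log(en/k)\}$ complements $I^c$. A union bound, combined with a net of the sphere for the norm bounds, gives for any fixed $v$
$$
\|U\|\le C\sqrt N,\qquad \max_I\|U_{I^c}\|\le C(\sqrt k+\bar k/\sqrt d),
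$$
$$
|v^\top U|\le C\|v\|\sqrt{N/d},\qquad \max_I|v^\top U_{I^c}|\le C\|v\|\bar k/\sqrt d.
$$
Since $U_I=U-U_{I^c}$ and $m$ is fixed, Part 3 follows.

*Part 4.* Each entry of the matrix has the form
$$
U_I^\top U'_{I'}=U^\top U'_{I'}-U_{I^c}^\top U'_{I'}.
$$
Condition on the unprimed block and apply the fixed-vector bounds with $v=U$. The first term is then at most $CN\varepsilon_1\sqrt N\le CN^2\varepsilon_1\varepsilon_2$ in absolute value, uniformly in $I'$.

For the second term, condition on the primed block and take a union bound over both $I$ and $I'$. This gives
$$
\max_{I,I'}|U_{I^c}^\top U'_{I'}|\le C\frac{\bar k}{\sqrt d}\max_{I'}\|U'_{I'}\|\le CN^2\varepsilon_1\varepsilon_2.
$$
Taking the constants large enough makes the total failure probability at most $\gamma$. ∎
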